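# A Short Proof of Correctness and Completeness for the Relevant Sufficiency Extender

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially specified causal abstraction can leave its abstract variables confounded. Massidda, Bacciu and Magliacane (2026) remove this confounding by adding abstract variables, and prove that their Relevant Sufficiency Extender (`RSE`) returns exactly the minimal sufficient extensions (`MiSE`). Their proof rests on nine auxiliary results. We give a self-contained proof of about one page, under the same assumptions. One induction shows that the targets of a low-level variable can be read from the abstract graph of any consistent and sufficient extension, minimal or not. As a result, every such extension contains exactly one output of `RSE`, which gives correctness and completeness together. The argument also covers the optimized variant `qRSE` and shows that no solution is generated twice.

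## 1 Introduction

Causal questions about a large system are often asked in terms of a few aggregate quantities. Causal abstraction (Rubenstein et al., 2017; Beckers and Halpern, 2019) describes when a model over these aggregates agrees with the underlying one. For linear models, this agreement imposes graphical conditions on the groups of variables being aggregated (Massidda et al., 2024).

When only some groups are given, the remaining variables may confound them. Massidda, Bacciu and Magliacane (2026), henceforth MBM, study the inclusion-minimal ways of adding groups so that no confounding is left. Their main graphical theorem, *RSE Correctness and Completeness*, states that the recursive algorithm `RSE` lists exactly these extensions.

The difficulty is that each call of `RSE` commits to a set of low-level variables and only tries the partitions of that set. One must show that every solution uses all of these variables and never groups one of them with an outside variable. MBM derive this from *target stability*, a property of minimal extensions that they prove by locating and deleting a family of superfluous groups. They must then carry minimality through the recursion.

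We show that minimality plays no role in this step. Our contributions are as follows.

1. We prove one identity for the targets of a variable, valid for every consistent and sufficient extension. All the facts we need about extensions follow from it by substitution (Section 3).
2. We deduce that each such extension contains exactly one output of `RSE`. This yields both directions of the theorem of MBM, for `RSE` and for `qRSE` (Section 4).

The complete proof is in Appendix A. It uses the definitions of MBM and no external result.

## 2 Background

The theorem concerns only graphs, so we recall only the graphical definitions of MBM. Let $\mathcal G$ be a finite directed acyclic graph over the low-level variables, and let $\mathrm{Ch}(X)$ be the set of children of $X$. A *set of relevant variables* $\mathbf R$ is a family of pairwise disjoint, non-empty sets of low-level variables. We identify each abstract variable with the member of $\mathbf R$ that it aggregates. A variable is *relevant* in $\mathbf R$ if it lies in some member. An *extension* of $\mathbf R$ is a set of relevant variables $\mathbf S\supseteq\mathbf R$.

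**Definition 1 (Abstract Targets).** A directed path with at least one edge is *$\mathbf R$-direct* if none of its interior variables is relevant in $\mathbf R$. If $X\in Y\in\mathbf R$, the set of *targets* of $X$ is $\mathrm{AT}_{\mathbf R}(X)=\{Y\}$. If $X$ is not relevant, $\mathrm{AT}_{\mathbf R}(X)$ consists of the members of $\mathbf R$ into which $X$ has an $\mathbf R$-direct path. The *block* of $Y$ is the set of variables having $Y$ as a target, and $\mathbf R$ is *sufficient* if its blocks are pairwise disjoint.

As in MBM, we assume throughout that $\mathcal G$ is *clean* for $\mathbf R$, meaning that every variable has a target. Equivalently, every variable is relevant or has a relevant descendant. Hence $\mathcal G$ is also clean for every extension of $\mathbf R$.

**Definition 2 (Graphical Consistency).** The *abstract graph* $\mathcal G_{\mathbf R}$ has an edge $Y\to Y'$ between distinct members of $\mathbf R$ when some variable of $Y$ has an $\mathbf R$-direct path into $Y'$. The family $\mathbf R$ is *(graphically) consistent* if, for each such edge, every variable of $Y$ has such a path.

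**Definition 3 (Minimal Sufficient Extensions).** We call an extension *admissible* if it is consistent and sufficient. The class $\mathrm{MiSE}(\mathbf R,\mathcal G)$ consists of the admissible extensions $\mathbf S$ of $\mathbf R$ such that no $\mathbf S'$ with $\mathbf R\subseteq\mathbf S'\subsetneq\mathbf S$ is sufficient.

We use these definitions in a local form. By splitting off the first edge of a path, we see that $X$ has an $\mathbf R$-direct path into $Y$ exactly when $Y$ belongs to

$$
\mathrm N_{\mathbf R}(X)=\bigcup_{C\in\mathrm{Ch}(X)}\mathrm{AT}_{\mathbf R}(C).
$$

Definitions 1 and 2 therefore give two rules.

- **(T)** If $X$ is not relevant in $\mathbf R$, then $\mathrm{AT}_{\mathbf R}(X)=\mathrm N_{\mathbf R}(X)$.
- **(C)** $\mathbf R$ is consistent if and only if, for each $Y\in\mathbf R$, the set $\mathrm N_{\mathbf R}(X)\setminus\{Y\}$ is the same for all $X\in Y$. This set is then $\mathrm{Ch}(Y,\mathcal G_{\mathbf R})$, the set of children of $Y$ in the abstract graph.

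## 3 Theory of Admissible Extensions

Let $\mathbf S$ be an admissible extension of $\mathbf R$. In this section we assume neither that $\mathbf S$ is minimal nor that $\mathbf R$ is consistent.

Every variable $X$ has exactly one target under $\mathbf S$, which we denote by $\pi(X)$. We can also define targets inside the abstract graph. For $W\in\mathbf S$, let $t(W)$ be the set of $Y\in\mathbf R$ that occur as the first member of $\mathbf R$ on some directed walk in $\mathcal G_{\mathbf S}$ starting at $W$. Walks of length zero are allowed, so that

$$
t(W)=\{W\}\quad\text{if }W\in\mathbf R,
\qquad\qquad
t(W)=\bigcup_{D\in\mathrm{Ch}(W,\mathcal G_{\mathbf S})}t(D)\quad\text{otherwise.}
\tag{1}
$$

Intuitively, (1) is the recursion that defines targets, run on $\mathcal G_{\mathbf S}$ instead of $\mathcal G$. The two computations agree.

**Lemma 4 (Factorization of Targets).** *Let $\mathbf S$ be an admissible extension of $\mathbf R$. Then every low-level variable $X$ satisfies*

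$$
\mathrm{AT}_{\mathbf R}(X)=t(\pi(X)).
$$

*Proof.* See Appendix A.1.

In particular, the targets under $\mathbf R$ can change along an edge only if that edge leaves a block of $\mathbf S$. We record these changes as follows.

**Definition 5 (Exits).** The *exits* of $X$ are the target sets of its children that differ from its own:

$$
\mathrm{Ex}_{\mathbf R}(X)=\{\mathrm{AT}_{\mathbf R}(C)\mid C\in\mathrm{Ch}(X)\}\setminus\{\mathrm{AT}_{\mathbf R}(X)\}.
$$

Exits are computed from $\mathbf R$ and $\mathcal G$ alone, yet they constrain every admissible extension.

**Corollary 6 (Constraints on Extensions).** *Let $\mathbf S$ be an admissible extension of $\mathbf R$. Then*

- *(a) $\mathbf R$ is consistent;*
- *(b) every $X$ with $\mathrm{Ex}_{\mathbf R}(X)\neq\emptyset$ is relevant in $\mathbf S$;*
- *(c) $\mathrm{AT}_{\mathbf R}$ and $\mathrm{Ex}_{\mathbf R}$ are constant on each member of $\mathbf S$.*

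*Proof.* See Appendix A.2.

**Example 1 (A Non-Minimal Extension).** Let $X_1$ and $X_2$ each have the children $X_3$ and $X_5$, and let $X_3\to X_4$ be the only other edge. Let $\mathbf R$ consist of $Y_1=\{X_4\}$ and $Y_2=\{X_5\}$. Adding $W_1=\{X_1,X_2\}$ and $W_2=\{X_3\}$ gives an admissible extension $\mathbf S$, in which $W_2$ is superfluous. The only target of $X_3$ changes from $Y_1$ to $W_2$, so target stability fails for $\mathbf S$. Lemma 4 still applies, with $t(W_2)=\{Y_1\}$ and $t(W_1)=\{Y_1,Y_2\}$. Both $X_1$ and $X_2$ have the exits $\{Y_1\}$ and $\{Y_2\}$, so they are relevant in every admissible extension.

## 4 Enumerating Minimal Sufficient Extensions

Algorithm 1 is the algorithm of MBM in our notation. Ties in Line 3 may be broken arbitrarily.

> **Algorithm 1** Relevant Sufficiency Extender, $\mathtt{RSE}(\mathbf R,\mathcal G)$
>
> 1. If $\mathbf R$ is not consistent, return $\emptyset$.
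> 2. If $\mathbf R$ is sufficient, return $\{\mathbf R\}$.
> 3. Among the sets $\mathrm{AT}_{\mathbf R}(X)$ with at least two elements, choose a set $\mathbf V$ of minimum size.
> 4. Let $\mathbf Z=\{X\mid \mathbf V\subseteq\mathrm{AT}_{\mathbf R}(X)\text{ and }|\mathrm{AT}_{\mathbf R}(C)|=1\text{ for some }C\in\mathrm{Ch}(X)\}$.
> 5. Return the union of $\mathtt{RSE}(\mathbf R\cup\mathbf P,\mathcal G)$ over all partitions $\mathbf P$ of $\mathbf Z$.

**The Selected Variables (ll. 3–4).** If $\mathbf V\subseteq\mathrm{AT}_{\mathbf R}(X)$, then $\mathrm{AT}_{\mathbf R}(X)$ is not a singleton. We can therefore rewrite Line 4 as

$$
\mathbf Z=\{X\mid \mathbf V\subseteq\mathrm{AT}_{\mathbf R}(X)\text{ and some element of }\mathrm{Ex}_{\mathbf R}(X)\text{ is a singleton}\}.
\tag{2}
$$

**Branching (l. 5).** By (2) and Corollary 6, the set $\mathbf Z$ is a union of members of any admissible extension $\mathbf S$. Thus $\mathbf S$ singles out one partition at each call, and so one branch of the recursion. The theorem follows by comparing $\mathbf S$ with the output at the end of that branch.

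**Theorem 7 (RSE Correctness and Completeness).** *Let $\mathbf R$ be a consistent set of relevant variables on a clean graph $\mathcal G$. Then `RSE` terminates and*

$$
\mathtt{RSE}(\mathbf R,\mathcal G)=\mathrm{MiSE}(\mathbf R,\mathcal G).
$$

*Moreover, every admissible extension of $\mathbf R$ contains exactly one minimal sufficient extension, and each minimal sufficient extension is produced by exactly one branch.*

*Proof.* See Appendix A.3.

The displayed equality is the theorem of MBM. The final sentence is a by-product of our proof.

### 4.1 Restricted Partitioning

For $X\in\mathbf Z$, let $\mathbf Q_X$ be the set of $Y\in\mathbf R$ such that some child of $X$ has $Y$ as its only target. The variant `qRSE` of MBM restricts Line 5 to the partitions in which $\mathbf Q_X$ is constant on each part. Since $\mathbf Q_X$ only lists the singleton exits of $X$, this restriction never removes the branch singled out by an admissible extension.

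**Corollary 8 (qRSE Correctness and Completeness).** *Theorem 7 holds with `qRSE` in place of `RSE`.*

*Proof.* See Appendix A.4.

## 5 Related Work

The class `MiSE`, both algorithms, and their correctness and completeness are due to MBM, whose proof is the only earlier one we know. Two of our ingredients come from it. The termination argument is theirs. The set $t(W)$ appears in their Target Homogeneity lemma, where cutting and concatenating paths gives the identity of Lemma 4 for variables in a new relevant set.

Our step is to prove the identity on *entire blocks*, where a direct induction suffices. It then applies to the children of a variable as well as to the variable itself, which makes target stability unnecessary. Table 1 compares the two proofs. MBM prove homogeneity and the consistency of subfamilies without assuming that the larger family is sufficient, but the theorem does not need that generality.

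| Auxiliary result in the proof of MBM | In the present proof |
|---|---|
| Target Stability | Not needed |
| Entering an Existing Abstract Variable | Not needed |
| `MiSE` Decomposition | Not needed |
| Target Homogeneity | Replaced by Lemma 4 |
| Consistency of subfamilies | One substitution in Lemma 4 |
| Necessity of New Relevant Variables | One substitution, without minimality |
| Closure of New Relevant Variables | One substitution, without minimality |
| Step-Completeness | Immediate from (2), without minimality |
| Non-Empty New Relevant Variables | Same argument |

*Table 1: The nine auxiliary results behind the original proof and their counterparts here.*

The idea behind Lemma 4 is classical in model checking. The blocks of an admissible extension form a stable partition of the kind used to compute stuttering equivalence (Groote and Vaandrager, 1990). That is, if one block has an edge into another, every variable of the first can reach the second after steps inside its own block. Evaluating reachability properties on such a quotient goes back to Browne, Clarke and Grumberg (1988), and our exits resemble the signatures of Blom and Orzan (2003). We borrow this viewpoint but use none of these results.

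## 6 Conclusion

We reproved that `RSE` enumerates the minimal sufficient extensions, with no additional assumption. One identity shows that every admissible extension determines a single branch of the algorithm, and minimality enters only in the last lines. The results of MBM on parametric consistency and `dataRSE` concern the coefficients of the linear model. They are separate statements, which we have not reproved.

## Appendix A. Proofs

### A.1 Lemma 4

Write $W=\pi(X)$. Since $\mathrm N_{\mathbf S}(X)=\pi(\mathrm{Ch}(X))$, rules (T) and (C) for $\mathbf S$ read

$$
\pi(\mathrm{Ch}(X))=\{W\}\qquad\text{if $X$ is not relevant in }\mathbf S,
\tag{3}
$$

$$
\pi(\mathrm{Ch}(X))\setminus\{W\}=\mathrm{Ch}(W,\mathcal G_{\mathbf S})\qquad\text{if $X$ is relevant in }\mathbf S.
\tag{4}
$$

We prove $\mathrm{AT}_{\mathbf R}(X)=t(W)$ by induction in reverse topological order of $\mathcal G$. If $X$ is relevant in $\mathbf R$, then $X\in W\in\mathbf R$ and both sides equal $\{W\}$. Otherwise, (T) and the induction hypothesis give

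$$
\mathrm{AT}_{\mathbf R}(X)=\bigcup_{D\in\pi(\mathrm{Ch}(X))}t(D).
$$

If $X$ is not relevant in $\mathbf S$, this union is $t(W)$ by (3). If $X$ is relevant in $\mathbf S$, then $W\notin\mathbf R$, and by (4) the index $D$ ranges over the children of $W$ and possibly $W$ itself. By (1), the union is again $t(W)$. ∎

### A.2 Corollary 6

By Lemma 4, the target sets of the children of $X$ are the sets $t(D)$ with $D\in\pi(\mathrm{Ch}(X))$.

**(a)** If $X\in W\in\mathbf R$, then $t(W)=\{W\}$, so (4) gives

$$
\mathrm N_{\mathbf R}(X)\setminus\{W\}=\Big(\bigcup_{D\in\mathrm{Ch}(W,\mathcal G_{\mathbf S})}t(D)\Big)\setminus\{W\}.
$$

This depends only on $W$, so $\mathbf R$ is consistent by (C).

**(b)** If $X$ is not relevant in $\mathbf S$, then by (3) each child of $X$ has the target set $t(\pi(X))=\mathrm{AT}_{\mathbf R}(X)$. Hence $X$ has no exits.

**(c)** If $X\in W\in\mathbf S$, then $\mathrm{AT}_{\mathbf R}(X)=t(W)$, and (4) gives

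$$
\mathrm{Ex}_{\mathbf R}(X)=\{t(D)\mid D\in\mathrm{Ch}(W,\mathcal G_{\mathbf S})\}\setminus\{t(W)\}.
$$

Both depend only on $W$. ∎

### A.3 Theorem 7

Fix an execution. The input $\mathbf R'$ of every call contains $\mathbf R$, so $\mathcal G$ is clean for it.

**Termination.** Consider a call that reaches Line 3. The variables of $\mathbf Z$ have at least two targets, so they are not relevant in $\mathbf R'$, and each $\mathbf R'\cup\mathbf P$ is a set of relevant variables. Let $X$ be the last variable, in a topological order, with $\mathrm{AT}_{\mathbf R'}(X)=\mathbf V$. By (T), it has a child $C$, and $\mathrm{AT}_{\mathbf R'}(C)\subseteq\mathbf V$. This subset is non-empty by cleanness and proper by the choice of $X$, so it is a singleton by the choice of $\mathbf V$. Hence $X\in\mathbf Z$. Every recursive call thus has more relevant variables than its caller, and the recursion tree is finite.

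Say that a call *accepts* if it returns at Line 2. The outputs of `RSE` are the inputs of the accepting calls, and by Lines 1–2 they are admissible extensions of $\mathbf R$.

**Unique branch.** We claim:

> $(\ast)$ For every admissible extension $\mathbf S$ of $\mathbf R$, exactly one accepting call has its input contained in $\mathbf S$.

Take any call with input $\mathbf R'\subseteq\mathbf S$, and apply Corollary 6 to $\mathbf R'$ and $\mathbf S$. By (a), the call passes Line 1. Suppose that it does not accept. By (2) and (b), every variable of $\mathbf Z$ lies in a member of $\mathbf S$. By (2) and (c), that whole member lies in $\mathbf Z$. As the members of $\mathbf S$ are disjoint, exactly one partition $\mathbf P$ of $\mathbf Z$ satisfies $\mathbf R'\cup\mathbf P\subseteq\mathbf S$.

Inputs only grow along a branch. Hence the calls with input contained in $\mathbf S$ form a single path from the root. This path is finite and can end only at an accepting call, which proves $(\ast)$.

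**Completeness.** Let $\mathbf S\in\mathrm{MiSE}(\mathbf R,\mathcal G)$. By $(\ast)$, it contains an output. That output is a sufficient extension of $\mathbf R$, so it equals $\mathbf S$ by minimality.

**Correctness.** Let $\mathbf S$ be an output, and let $\mathbf S'$ be sufficient with $\mathbf R\subseteq\mathbf S'\subseteq\mathbf S$. Corollary 6(a), applied to $\mathbf S'$ and $\mathbf S$, shows that $\mathbf S'$ is consistent. So $\mathbf S'$ contains an output, by $(\ast)$. By $(\ast)$ again, the only output contained in $\mathbf S$ is $\mathbf S$ itself. Hence $\mathbf S'=\mathbf S$, and $\mathbf S\in\mathrm{MiSE}(\mathbf R,\mathcal G)$.

The outputs are therefore exactly the minimal sufficient extensions, and the last sentence of the theorem restates $(\ast)$. ∎

### A.4 Corollary 8

At a call with input $\mathbf R'$, every $X\in\mathbf Z$ satisfies $\mathbf Q_X=\{Y\mid\{Y\}\in\mathrm{Ex}_{\mathbf R'}(X)\}$. By Corollary 6(c), $\mathbf Q_X$ is constant on each part of the partition $\mathbf P\subseteq\mathbf S$ found in the proof of $(\ast)$. Hence `qRSE` explores that partition, and Appendix A.3 applies unchanged. ∎
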